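# A Short Interrogation of a Masked MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a masked linear MDP, an unknown linear score decides which actions are valid, and trying an action reveals its score. Reboul, Croissant and Halconruy (2026) showed that the minimax regret of this problem has order $H\min\{T,d\}$, for $T$ episodes of length $H$ in dimension $d$. They also showed that the cost of the mask is additive when the MDP must be learnt as well. We prove both results from two counting arguments. On an MDP with one state, the number of failures before the first success determines the valid action. This gives their lower bound with twice the constant, including the case $d=2$, which their construction misses. On any MDP, the features on which a learner is caught out are linearly independent. This gives the upper bound and the separation theorem without a potential function. We also show that the $\sqrt T$ term of the separation theorem can be avoided.

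## 1 Introduction

Reinforcement learning systems commonly handle forbidden actions with a Boolean mask (Huang and Ontañón, 2020). When the mask is too expensive to compute in advance, it has to be discovered by trial. Reboul et al. (2026) model this within linear MDPs (Jin et al., 2020), with noiseless feedback on the mask.

Their main result determines the minimax rate, through a lower bound (their Theorem 2.1) matched by an optimistic algorithm (their Proposition 2.2). A separation theorem (their Theorem 2.3) extends the upper bound to unknown rewards and transitions. We know of no other proofs of these three statements, and we prove all three at full strength.

Their lower bound hides one valid action among $d-1$ at the entrance of a two-state MDP. The proof follows a counterfactual history, bounds the probability of failure in each episode, and evaluates and estimates the resulting sum. It assumes $d\ge3$: for $d=2$ the instance has one action and no regret. We keep the hidden action, delete the second state, and replace the episode-by-episode computation with the remark that different masks give different waiting times. The underlying fact is the classical hardness of unordered search, combined with the averaging argument of Yao (1977). Du et al. (2020) and Lattimore et al. (2020) use the same search problem for lower bounds with linear features.

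For upper bounds, the closest earlier work is that of Wen and Van Roy (2017). They bound the number of suboptimal episodes in a deterministic system by the eluder dimension of Russo and Van Roy (2013). For linear functions this amounts to counting independent vectors, as in Li et al. (2011). Reboul et al. note the role of independence too, and formalise it with a subspace of decided directions and a potential built from it. We count the vectors directly, in one lemma that serves both upper bounds.

The tools are thus all standard, and our contribution is the shorter route. We first recall the model. Section 2.2 then proves the minimax bounds, and Section 2.3 proves the separation theorem. No result of Reboul et al. is used.

### 1.1 Setting

Consider an MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, rewards $r\in[0,1]$, horizon $H$ and initial law $\varrho$. It is *linear* for a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, meaning that every pair $z=(s,a)$ satisfies
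$$r(z)=\phi(z)^\top\theta_r,\qquad P(z,s')=\phi(z)^\top\theta_P(s').$$

A mask parameter $u\in\mathbb R^d$ gives the pair $z$ the *score* $\phi(z)^\top u$. The pair is *valid* if its score is nonnegative, as in Appendix D of Reboul et al. A valid pair behaves as in the original MDP. An invalid pair pays nothing and leads to an absorbing state without reward, which in effect ends the episode.

We write $J^u_\pi$ for the expected return of a policy $\pi$ under $u$, starting from $\varrho$, and $V^u:=\sup_\pi J^u_\pi$.

## 2 Minimax mask learning

### 2.1 The learning problem

The true parameter $u^\star$ belongs to a known set $\mathcal C_0$. In episode $t$, the learner plays a policy $\pi_t$ and observes the states, the rewards and the exact score of every pair it tries. Let $\mathcal F_t$ be the information available before the episode, including $\pi_t$. The regret is
$$R(T):=\sum_{t=1}^T\Delta_t,\qquad \Delta_t:=V^{u^\star}-J^{u^\star}_{\pi_t}.$$
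Its expectation equals $TV^{u^\star}$ minus the expected total reward collected.

The *version space* $\mathcal V_t$ consists of the $u\in\mathcal C_0$ that reproduce all scores seen before episode $t$. It always contains $u^\star$. A pair $z$ is *certified invalid* on a set $\mathcal V$ if $\sup_{u\in\mathcal V}\phi(z)^\top u<0$, and *uncertified* on $\mathcal V$ if
$$\inf_{u\in\mathcal V}\phi(z)^\top u\le0\le\sup_{u\in\mathcal V}\phi(z)^\top u .$$
Let $r_0\le d$ be the dimension of the span of the features of the pairs uncertified on $\mathcal C_0$. Until Section 2.3, the learner knows $r$ and $P$.

### 2.2 Minimax regret bounds

We begin with the lower bound, which Reboul et al. state with $H/4$ in place of $H/2$.

**Theorem 2.1.** *Let $\mathcal C_0$ be the Euclidean unit ball, $d\ge2$ and $H\ge1$. There is a masked linear MDP with $r_0=d$ on which every algorithm, randomised or not, satisfies for all $T$*
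$$\sup_{u^\star\in\mathcal C_0}\mathbb E_{u^\star}[R(T)]\ge\frac H2\min\{T,d-1\}.$$

*Proof.* Take one state and $d$ actions with features $e_1,\dots,e_d$. Let $\theta_r=\theta_P=\mathbf 1$, so that each action pays $1$ and returns to the state. As $0\in\mathcal C_0$, every pair is uncertified and $r_0=d$. Under the unit vector $u_j:=(2e_j-\mathbf 1)/\sqrt d$, only action $j$ is valid and the optimal value is $H$.

Fix the algorithm's random seed. Let $n_j\in\{0,1,\dots,\infty\}$ be the number of episodes completed under $u_j$ before $j$ is first played. Each of these ends at its first action, with reward $0$ and score $-1/\sqrt d$. This feedback does not depend on $j$, so the action that opens the next episode is a function of $n_j$ alone. That action is $j$. Hence *the finite $n_j$ are distinct*.

In increasing order, the $n_j$ are therefore at least $0,1,\dots,d-1$. Pairing $i$ with $d-1-i$ gives
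$$\frac1d\sum_{j=1}^d\min\{T,n_j\}\ge\frac1d\sum_{i=0}^{d-1}\min\{T,i\}\ge\frac12\min\{T,d-1\}.$$
Now average over the seed and use $\mathbb E_{u_j}[R(T)]\ge H\,\mathbb E[\min\{T,n_j\}]$. ∎

On this instance the bound is exact for $T\ge d-1$. Indeed, try the actions in uniformly random order and keep the first valid one. If some action is valid, this loses at most $(d-1)/2$ episodes on average. If none is, there is no regret.

For the upper bounds, call a pair $z$ *contested* in episode $t$ if
$$\inf_{u\in\mathcal V_t}\phi(z)^\top u<0\le\sup_{u\in\mathcal V_t}\phi(z)^\top u .$$

**Lemma 2.2.** *In any run of any algorithm, at most $r_0$ episodes play a contested pair.*

*Proof.* Choose one contested pair played in each such episode $t$. Its score is not constant on $\mathcal V_t$, whereas the scores of all pairs played in earlier episodes are. Its feature therefore lies outside the span of theirs, so the chosen features are linearly independent. Since $\mathcal V_t\subseteq\mathcal C_0$, the chosen pairs are uncertified on $\mathcal C_0$, and there are at most $r_0$ of them. ∎

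The algorithm of Reboul et al., *version-space optimism* (VSO), chooses $(\pi_t,u_t)$ to maximise $J^u_\pi$ over policies $\pi$ and parameters $u\in\mathcal V_t$, and plays $\pi_t$. We analyse it with the explore-or-exploit comparison of Kearns and Singh (2002).

**Proposition 2.3.** *For every $\mathcal C_0$, every $u^\star\in\mathcal C_0$ and every rule for breaking ties, VSO satisfies*
$$\mathbb E_{u^\star}[R(T)]\le H\min\{T,r_0\}.$$

*Proof.* Run $\pi_t$ under $u_t$ and under $u^\star$ with the same randomness. The states and rewards agree until the runs play a pair that is valid for only one of the two parameters. Both parameters lie in $\mathcal V_t$, so such a pair is contested. By optimism,
$$\Delta_t\le J^{u_t}_{\pi_t}-J^{u^\star}_{\pi_t}\le H\,\mathbb P(\text{episode $t$ plays a contested pair}\mid\mathcal F_t).$$
Sum over $t$, take expectations and apply Lemma 2.2. ∎

Reboul et al. justify this proposition with a short sketch along the same lines. The proof above also handles random transitions, and pairs whose score is known to be zero. Such pairs stay uncertified without revealing anything, but they are not contested.

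Together, Theorem 2.1 and Proposition 2.3 place the minimax regret over the unit ball between $\frac H2\min\{T,d-1\}$ and $H\min\{T,d\}$.

### 2.3 Separation theorem

Suppose now that $r$ and $P$ are unknown too. Following Reboul et al., call an algorithm *reasonable* if in episode $t$ it never plays a pair that is certified invalid on $\mathcal V_t$.

Let $\tau_t$ be the step at which episode $t$ plays an invalid pair, with $\tau_t=H+1$ if there is none. Let $B^t_h$ be the learner's error bound, or bonus, at step $h$. Set
$$p_t:=\mathbb P(\tau_t\le H\mid\mathcal F_t),\qquad \beta_t:=\mathbb E\Big[\sum_{h<\tau_t}B^t_h\,\Big|\,\mathcal F_t\Big].$$
An algorithm that is *jointly optimistic* in the mask and the MDP satisfies
$$\Delta_t\le\beta_t+Hp_t.\tag{1}$$
Reboul et al. take (1) as standard and use joint optimism only through it. Our proof also needs only (1). For completeness, Appendix A defines joint optimism and derives (1) from it.

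**Theorem 2.4.** *Fix $T\ge1$ and $\delta\in(0,1)$, and put $L:=\log(2/\delta)$. Consider a reasonable algorithm which, with probability at least $1-\delta/2$, is jointly optimistic in the first $T$ episodes and satisfies $\sum_{t\le T}\beta_t\le B_{\rm lin}(T,H,\delta/2)$. Then, with probability at least $1-\delta$,*
$$R(T)\le B_{\rm lin}(T,H,\delta/2)+H\min\Big\{\min\{T,r_0\}+\sqrt{TL/2},\ \ 2r_0+2L\Big\}.$$

The first entry of the outer minimum is the bound of Reboul et al. Its concentration step is the Azuma–Hoeffding argument (Hoeffding, 1963; Azuma, 1967), as in their proof. The second entry does not depend on $T$, and comes from the exponent used by Dann et al. (2017, Lemma F.4).

The only result we quote is Hoeffding's lemma: if $X\in[0,1]$ has mean $p$, then $\mathbb E[e^{\lambda(p-X)}]\le e^{\lambda^2/8}$ for all real $\lambda$.

*Proof.* Let $X_t$ be the indicator of $\{\tau_t\le H\}$. An invalid pair that is not certified invalid is contested, so Lemma 2.2 gives $\sum_{t\le T}X_t\le\min\{T,r_0\}$.

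Suppose each $Y_t$ is $\mathcal F_{t+1}$-measurable with $\mathbb E[e^{Y_t}\mid\mathcal F_t]\le1$. Then $\mathbb E[\exp\sum_{t\le T}Y_t]\le1$, so by Markov's inequality $\sum_{t\le T}Y_t\le L$ with probability at least $1-\delta/2$. There are two useful choices.

- Take $Y_t=\lambda(p_t-X_t)-\lambda^2/8$ with $\lambda=\sqrt{8L/T}$, which Hoeffding's lemma allows. This gives $\sum_tp_t\le\min\{T,r_0\}+\sqrt{TL/2}$.
- Take $Y_t=p_t/2-X_t$, which is allowed because $\mathbb E[e^{-X_t}\mid\mathcal F_t]=1-(1-e^{-1})p_t\le e^{-p_t/2}$. This gives $\sum_tp_t\le2r_0+2L$.

Both bounds are deterministic, so we use only the choice that gives the smaller one. Summing (1) and taking a union bound with the assumed event proves the claim. ∎

## 3 Conclusion

The minimax rate of mask learning and the separation theorem follow from two observations: the waiting times of a blind search are distinct, and contested features from different episodes are independent. These give the statements of Reboul et al. with a better lower-bound constant and a high-probability cost for the mask that does not grow with $T$. We have not revisited their instance-dependent analysis of $\lambda$-planning or their transfer experiments.

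### AI use statement

This note, including its proofs, was written by an AI system.

## Appendix

### A Proof of the regret decomposition (1)

We use the usual notion of optimism with bonuses, and the usual telescoping argument (Azar et al., 2017; Jin et al., 2020). Fix an episode $t$, condition on $\mathcal F_t$, and write $\tau=\tau_t$. Let $S_h$ be the state at step $h$ and $Z_h$ the pair played there.

The algorithm is *jointly optimistic* in this episode if there are $\mathcal F_t$-measurable functions $\widehat V_h:\mathcal S\to[0,H]$ and $b_h:\mathcal S\times\mathcal A\to[0,\infty)$, with $\widehat V_{H+1}=0$, such that
$$\mathbb E[\widehat V_1(S_1)]\ge V^{u^\star}$$
and
$$\widehat V_h(s)\le r(z)+b_h(z)+\int\widehat V_{h+1}(s')\,P(z,\mathrm ds')$$
for every valid pair $z=(s,a)$ that $\pi_t$ may play at step $h$. The bonuses are $B^t_h:=b_h(Z_h)$.

The event $\{h<\tau\}$ is determined by $Z_1,\dots,Z_h$. On this event, $Z_h$ is valid and $S_{h+1}$ has conditional law $P(Z_h,\cdot)$. Hence
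$$\mathbb E\Big[\sum_{h<\tau}\big(\widehat V_h(S_h)-\widehat V_{h+1}(S_{h+1})\big)\Big]\le\mathbb E\Big[\sum_{h<\tau}\big(r(Z_h)+B^t_h\big)\Big]=J^{u^\star}_{\pi_t}+\beta_t .$$
The left side telescopes to $\mathbb E[\widehat V_1(S_1)]-\mathbb E[\widehat V_\tau(S_\tau)]$. This is at least $V^{u^\star}-Hp_t$, because $\widehat V_\tau(S_\tau)$ is at most $H$ and vanishes when $\tau=H+1$. Rearranging gives (1). ∎
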